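# Pooling limit on the memory time of neuron ensembles with correlated noises: General theory and the Hodgkin-Huxley case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long $N$ neurons with sigmoid couplings can remember their initial state under Gaussian white noises of covariance $Q$. The wiring is arbitrary, with bounded total weight and bounded input per neuron. The covariance is arbitrary, with variances bounded above and eigenvalues bounded away from zero. Let $\Gamma$ be the largest trace of a nonnegative diagonal matrix dominated by $Q^{-1}$. For neurons whose active channels saturate outside a fixed voltage range, we prove that every wiring forgets within a time $\exp[C\Gamma\ln(2+N/\Gamma)]$. If the allowed weights and initial voltages are large enough, an explicit wiring remembers for a time at least $\frac14e^{\Gamma/10}-1$. The same bounds hold for unmodified Hodgkin-Huxley neurons when the noise is statistically homogeneous, in which case $\Gamma=N/\lambda$ with $\lambda$ the largest eigenvalue of $Q$. For leaky neurons with homogeneous noise, under the same largeness condition, the upper bound gives the exact order of the logarithm of the longest memory time.

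## I. INTRODUCTION

A cortical neuron is an unreliable element, and a population of neurons is thought to gain reliability by pooling. Pooling matters especially for memory. With independent noises, a bistable mean-field ensemble of $N$ units keeps its state for a time exponential in $N$ [1]. Noises in real ensembles are correlated, however, and even weak correlations may remove most of the benefit of averaging [2].

Hasegawa [3] examined this competition for Hodgkin-Huxley (HH) neurons [4] with uniform sigmoid couplings, independent noises of strength $\beta_I$ and a common noise of strength $\beta_C$. In his dynamical mean-field approximation (DMA), the global variable feels a noise of variance

$$\beta_C^2+\beta_I^2/N, \tag{1}$$

which sets the firing-time precision of the ensemble. DMA assumes weak noises and a Gaussian distribution, and it treats one wiring and one form of covariance. It leaves open whether a better wiring could escape the limit (1), and what replaces Eq. (1) for other correlations.

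Earlier studies related to these questions follow two approaches.

(i) In the theory of population coding, a signal along a vector $e$ has the linear Fisher information $e^{T}Q^{-1}e$, where $Q$ is the noise covariance. Correlations may then help or harm [5], and information saturates only through correlations aligned with the signal [6]. Fisher information also bounds the diffusion of a memory along a continuous attractor [7].

(ii) In the theory of mean-field diffusions, a common noise can restore uniqueness of the stationary state. This was shown for strongly attracting particles without independent noises [8] and with weak independent noises [9].

To our knowledge, neither approach has determined how the longest memory time, taken over all wirings, depends on $Q$.

This paper has two aims. The first is to show that, for neurons with saturating channels and sufficiently strong bounded couplings, the logarithm of this time is given within a logarithmic factor by

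$$\Gamma(Q)=\max\{\operatorname{tr}\Lambda:\ \Lambda\ \text{diagonal},\ 0\preceq\Lambda\preceq Q^{-1}\}. \tag{2}$$

Here $\preceq$ is the order of symmetric matrices. We call $\Gamma$ the *effective size*. An optimizer of Eq. (2) supplies synaptic weights that protect a memory. An optimizer of the dual problem supplies a noise fluctuation that erases the memory of every wiring. The second aim is to treat the HH model itself, whose currents and rates are unbounded. There we obtain the same result for homogeneous noises, and a possibly weaker upper bound for other noises.

Several ingredients are known. Quenching a nonlinearity by a rapid signal is the dither method [10], and strong inputs are known to suppress chaos in random networks [11]. Controlling a process and paying for the control in entropy is the method of generalized couplings [12,13]. The cost of displacing a whole Gaussian field appears as a capacity in entropic repulsion [14]. Equation (2) is the program of minimum-trace factor analysis [15], applied to $Q^{-1}$ in place of $Q$.

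Section II gives the general theory and Sec. III the HH case. Typical noises and the sharpness of the logarithm are discussed in Sec. IV. Section V contains conclusions and limitations. Two longer estimates are placed in the Appendices.

## II. MEMORY TIME FOR A GENERAL NEURON ENSEMBLE

### A. Model and main result

Neuron $i$ has a voltage $v_i$ and gate variables $u_i=(u_{2i},\dots,u_{Ki})\in[0,1]^{K-1}$, which obey

$$dv_i=\Big[F(v_i,u_i)+\sum_jW_{ij}G(v_j)+I_i(t)\Big]dt+d\xi_i, \tag{3}$$

$$\dot u_{pi}=a_p(v_i)(1-u_{pi})-b_p(v_i)u_{pi}. \tag{4}$$

Here $G(v)=1/[1+e^{-(v-\theta)/v_s}]$ with $v_s>0$, the inputs $I_i$ are deterministic, and $\xi$ is an $N$-dimensional Brownian motion with covariance $Qt$. We assume throughout that

$$\sum_j|W_{ij}|\le w,\qquad |I_i(t)|\le w, \tag{5}$$

$$Q\succeq\beta_I^2\,\mathrm{Id}\ \ \text{with }\beta_I>0,\qquad Q_{ii}\le\beta_0^2. \tag{6}$$

Weights and correlations may have either sign.

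The single neuron satisfies $F=-g(u)v+f(v,u)$ with $g$ and $f$ bounded and Lipschitz. We require $g\ge g_0>0$, $a_p,b_p>0$ and $a_p+b_p\ge k_0>0$. Two types are considered.

**Type S (saturating).** The function $g$ is constant. The functions $f,a_p,b_p$ are Lipschitz and depend on $v$ only through its truncation to a fixed bounded interval.

This includes the leaky neuron ($K=1$, $F=-v$). It also includes any conductance-based model with gates of the form (4), HH among them, when its active channels see the truncated voltage. The interval may be as wide as desired.

**Type H.** The function $f$ depends only on $u$, and $\ln a_p$ and $\ln b_p$ are Lipschitz on $\mathbb R$. Moreover $a_p(v)\le C(1+|v|)$ for all $v$, and $b_p(v)\ge ce^{c|v|}$ for $v\le0$.

Section III shows that the unmodified HH model is of type H. For both types, the solution exists for all times and is a measurable function of the initial state and the noise path.

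Fix $M>0$ and allow all initial states with $\max_i|v_i|\le M$. The **memory time** $T$ is the infimum of those $t$ for which, for any two allowed initial states, the laws of the entire record

$$\{v_i(s):\ 1\le i\le N,\ s\ge t\}$$

are within total variation distance $1/2$. After this time, no observer of the voltages can identify one of two equally likely initial states with probability above $3/4$. We write $T_{\max}(Q)$ for the supremum of $T$ over all $W$ and $I$ satisfying Eq. (5).

Positive constants $c,C$ may depend on the neuron model, $G$, $w$, $M$, $\beta_I$ and $\beta_0$. They never depend on $N$, $Q$, $W$ or $I$.

**Theorem 1.** *Let the neurons be of type S, and let $Q$ satisfy Eq. (6).*

*(a) For every $w$ and $M$,*

$$T_{\max}(Q)\le\exp\big[C\,\Gamma\ln(2+N/\Gamma)\big]. \tag{7}$$

*(b) There are $w_0$ and $M_0$, depending only on the neuron model, $G$ and $\beta_0$, such that for $w\ge w_0$ and $M\ge M_0$,*

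$$1+T_{\max}(Q)\ge\tfrac14e^{\Gamma/10}. \tag{8}$$

### B. Properties of the effective size

The dual of Eq. (2) is

$$\Gamma=\min\{\operatorname{tr}(Q^{-1}X):\ X\succeq0,\ X_{ii}\ge1\ \text{for all }i\}. \tag{9}$$

Both programs are strictly feasible, so their values agree and are attained [16]. For $\kappa\ge1$, let $\Gamma_\kappa\ge\Gamma$ be the minimum in Eq. (9) under the further condition $X_{ii}\le\kappa$.

Let $\lambda$ be the largest eigenvalue of $Q$. The choice $\Lambda=\lambda^{-1}\mathrm{Id}$ and the bound $\lambda\le\operatorname{tr}Q$ give

$$\Gamma\ge N/\lambda\ge\beta_0^{-2}. \tag{10}$$

Every admissible $\Lambda$ has $\Lambda^{1/2}Q\Lambda^{1/2}\preceq\mathrm{Id}$, so $\Gamma\le\sum_i1/Q_{ii}$. Thus, at fixed variances, independent noises have the largest effective size.

We call the noise **homogeneous** if $Q$ is invariant under a transitive group of permutations of the neurons. No symmetry of the wiring is implied. The orthogonal projector on the top eigenspace of $Q$ then has a constant diagonal. Rescaling it to unit diagonal and using it as $X$, we get

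$$\Gamma=\Gamma_1=N/\lambda\qquad\text{(homogeneous noise)}. \tag{11}$$

Without symmetry, if a top eigenvector $e$ can be scaled so that $1\le e_i^2\le\kappa$, then $X=ee^T$ gives $\Gamma\le\Gamma_\kappa\le\kappa N/\lambda$. In general $\Gamma$ may be much larger than $N/\lambda$, since $\Gamma$ is additive over independent groups of neurons.

### C. Lower bound

We prove Theorem 1(b) by an argument valid for both types. Let $\Lambda$ be optimal in Eq. (2), and set

$$\pi_j=\Lambda_{jj}/\Gamma,\qquad W_{ij}=w\pi_j,\qquad I_i=-w/2 .$$

We regard $\pi$ as a probability distribution on the neurons.

We use Borell's inequality [17] in the following form. Suppose that a set $\mathcal A$ of noise paths on a finite interval has probability at least $1/2$. Then, with probability at least $1-e^{-r^2/2}$, we have $\xi=\xi^\circ+h$ for some $\xi^\circ\in\mathcal A$ and some $h$ with $\int\dot h^TQ^{-1}\dot h\,dt\le r^2$.

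For an integer $n\ge0$, put

$$Y_{in}=\sup_{n\le t\le n+1}\ \sup_{0\le s\le t}\,[\xi_i(s)-\xi_i(t)-(t-s)].$$

At $t=n$, the inner supremum exceeds $y$ with probability at most $e^{-2y/\beta_0^2}$. On $[n,n+1]$ it increases by at most the oscillation of $\xi_i$. Hence there is $R=R(\beta_0)$ with $P(Y_{in}>R)\le1/40$. By Markov's inequality, the set $\mathcal A$ on which $\pi\{i:Y_{in}>R\}\le1/20$ has probability at least $1/2$.

Take $r^2=\Gamma/5$. Since $\Lambda\preceq Q^{-1}$, the shift satisfies $\sum_i\pi_i\int\dot h_i^2\le1/5$. Outside a set of neurons of weight at most $1/20$, we therefore have

$$|h_i(t)-h_i(s)|\le2\sqrt{t-s}\le1+(t-s).$$

Consequently, with probability at least $1-e^{-\Gamma/10}$, neurons of total weight at least $9/10$ satisfy

$$\xi_i(s)-\xi_i(t)\le R+1+2(t-s)\qquad(0\le s\le t,\ n\le t\le n+1). \tag{12}$$

Choose $\bar v>0$ with $G(\bar v)\ge3/4$ and $G(-\bar v)\le1/4$, and put $M_0=\bar v+R+2$. Choose $w_0$ so that $F+w_0/6\ge2$ for $v\le M_0$ and $F-w_0/6\le-2$ for $v\ge-M_0$.

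Start all voltages at $M_0$, and let

$$\tau=\inf\{t:\ \pi\{i:v_i(t)\ge\bar v\}<9/10\}.$$

Before $\tau$, each neuron receives a total input at least $w(27/40-1/2)\ge w/6$. If $\tau<\infty$ and $s\le\tau$ is the last time with $v_i(s)\ge M_0$, then

$$v_i(\tau)\ge M_0+2(\tau-s)+\xi_i(\tau)-\xi_i(s).$$

Suppose that $\tau\in[n,n+1]$ and that the event of Eq. (12) occurs. Then neurons of weight at least $9/10$ have $v_i(\tau)\ge\bar v+1$, which by continuity contradicts the definition of $\tau$. Hence $P(\tau\le t)\le(t+1)e^{-\Gamma/10}$.

Starting from $-M_0$, the same argument keeps a weight $9/10$ below $-\bar v$, since the input is then at most $w(1/10+9/40-1/2)\le-w/6$. The two voltage laws at time $t$ are thus at distance at least $1-2(t+1)e^{-\Gamma/10}$. This proves Eq. (8). ∎

### D. Upper bound

Fix any $X$ admissible in Eq. (9), and put

$$\gamma=\operatorname{tr}(Q^{-1}X),\qquad \Psi=\gamma\ln(2+N/\gamma).$$

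Since $\Psi$ increases with $\gamma$, Eq. (10) gives $\ln(2+N)\le C\Psi$. We shall prove $T\le e^{C\Psi}$, which gives Theorem 1(a) when $X$ is optimal.

We use the standard entropy bound (Theorem A.2 of Ref. [13]). If $h$ is progressively measurable in a filtration for which $\xi$ is a Brownian motion, then the relative entropy satisfies

$$H\Big(\mathrm{Law}\big(\xi+\textstyle\int h\,dt\big)\,\Big|\,\mathrm{Law}(\xi)\Big)\le\frac12E\int h^TQ^{-1}h\,dt. \tag{13}$$

Two quantities, $r_i$ and $V_i$, are carried along for use in Sec. III. For type S they are $r_i=0$ and $V_i=1$. We write $\|\cdot\|_m$ for the $L^m$ norm.

**Step 1: The erasing current**

Let $M_1\ge2$, let $L_0=\lceil g_0^{-1}\ln M_1\rceil$, and let $L$ be a positive integer. Start two copies $(v,u)$ and $(v',u')$ at time $-L_0$ from states $x,x'$ whose voltages lie in $[-M_1,M_1]$. Drive both by the same noise.

Take a large integer $A$ and divide $[0,L]$ into *steps* of length $\varepsilon=A^{-8}$. Let $\zeta_0,\zeta_1,\dots$ be independent centered Gaussian vectors of covariance $X$, independent of $\xi$. On step $k$ define

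$$\psi_i(t)=A\,\zeta_{ki}\,\phi(t/\varepsilon-k),\qquad\phi(y)=1-|2y-1|,$$

and put $\psi=0$ outside $[0,L]$. We add the current $\dot\psi$ to both copies. Its cost is

$$E\int\dot\psi^TQ^{-1}\dot\psi\,dt=(2A/\varepsilon)^2\gamma L. \tag{14}$$

Until $A$ is fixed in Step 3, constants do not depend on $A$. The symbol $o(1)$ refers to $A\to\infty$, uniformly in $N,Q,X,W,I,L,M_1$ and the initial states.

Let $O_{in}$ be the oscillation of $\xi_i$ on $[n,n+1]$. For $t\ge0$, either copy satisfies

$$|v_i(t)-\psi_i(t)|\le C+C\sum_{-L_0\le n\le t}e^{-g_0(t-n)}\Big(O_{in}+\int_n^{n+1}|\psi_i|\,ds\Big). \tag{15}$$

To see this, apply variation of constants to $v_i-\psi_i$, whose drift is $-g(v_i-\psi_i)-g\psi_i$ plus a bounded term. The initial state contributes at most $M_1e^{-g_0L_0}\le1$. The kernel $\exp(-\int_s^tg)$ increases with $s$. Integration by parts therefore bounds its integral against $d\xi_i$ over an interval by its maximum times the oscillation of $\xi_i$. Equation (15) also holds without the added current, with $\psi=0$.

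Write $\delta v=v-v'$, $\delta u=u-u'$ and $D_j=1/(1+|v_j|)$. We have

$$|G(v_j)-G(v_j')|\le CD_j|\delta v_j|. \tag{16}$$

For large $|v_j|$, this follows from boundedness of $G$ if $|\delta v_j|\ge|v_j|/2$, and from the decay of $G'$ otherwise. The truncated voltage satisfies the same inequality. For type S we thus get

$$\frac{d}{dt}|\delta u_{pi}|\le-k_0|\delta u_{pi}|+CD_i|\delta v_i|,$$

$$\frac{d}{dt}|\delta v_i|\le-g_0|\delta v_i|+C\sum_p|\delta u_{pi}|+C\sum_j(|W_{ij}|+\delta_{ij})D_j|\delta v_j|.$$

Set $\Delta_i=|\delta v_i|+C'\sum_p|\delta u_{pi}|$ with $C'$ large. Then, for almost every $t\ge0$,

$$\dot\Delta_i\le(-\nu+r_i)\Delta_i+\sum_jB_{ij}D_j\Delta_j,\qquad B_{ij}\ge0,\quad\sum_jB_{ij}\le B, \tag{17}$$

where $\nu$ and $B$ are positive constants. Equation (15) gives $\|\Delta_i(0)\|_{12}\le C$, because only the waiting period contributes at $t=0$.

**Step 2: The synapses are saturated most of the time**

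Let $\mathcal F_k$ contain the noise up to time $k\varepsilon$ and the vectors $\zeta_l$ with $l<k$. We claim that, for $s$ in step $k$,

$$E[D_j(s)^{12}\mid\mathcal F_k]\le\eta(s)^{12}, \tag{18}$$

where $\eta$ is deterministic and $\varepsilon$-periodic, with time average $\bar\eta=o(1)$.

Put $\sigma=X_{jj}^{1/2}\ge1$. Except with conditional probability $o(1)$, we have $|\zeta_{kj}|\le A\sigma$ and the oscillation of $\xi_j$ on the step is at most 1. Suppose in addition that $|v_j(s)|\le\sqrt A$.

The drift other than $\dot\psi_j$ is bounded by $C(1+|v_j|)$. The maximum $v^*$ of $|v_j|$ on the step therefore satisfies

$$v^*\le\sqrt A+C\varepsilon(1+v^*)+A^2\sigma+1,$$

so $v^*\le3A^2\sigma$ for large $A$. Writing $\phi=\phi(s/\varepsilon-k)$, we obtain

$$|v_j(k\varepsilon)+A\zeta_{kj}\phi|\le\sqrt A+C\varepsilon(1+v^*)+1\le2\sqrt A\,\sigma .$$

Since $\zeta_{kj}$ is independent of $\mathcal F_k$, the last inequality has conditional probability at most $2/(\sqrt A\,\phi)$. If instead $|v_j(s)|>\sqrt A$, then $D_j(s)\le A^{-1/2}$.

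Thus Eq. (18) holds with $\eta^{12}=\min\{1,\ 2/(\sqrt A\,\phi)+o(1)\}$. Dominated convergence gives $\bar\eta=o(1)$.

**Step 3: Contraction for every wiring**

Iterating the integral form of Eq. (17), with $i_m=i$, we get

$$\Delta_i(L)\le e^{-\nu L}\sum_{m\ge0}\ \sum_{i_0,\dots,i_{m-1}}\prod_{l=1}^mB_{i_li_{l-1}}\int_{0<s_1<\dots<s_m<L}e^{\int_0^Lr_{j(s)}(s)\,ds}\,\Delta_{i_0}(0)\prod_{l=1}^mD_{i_{l-1}}(s_l)\,ds_1\cdots ds_m. \tag{19}$$

Here $j(s)=i_l$ between $s_l$ and $s_{l+1}$, with $s_0=0$ and $s_{m+1}=L$. The iteration converges for each noise path, since its coefficients are bounded on $[0,L]$.

For every deterministic path $j(\cdot)$ we have

$$\Big\|\exp\int_0^Lr_{j(s)}(s)\,ds\Big\|_{12}\le\exp[CA^{5/4}+o(1)L]. \tag{20}$$

This is trivial for type S.

In the product of the $D$'s, keep the factors whose time is alone in its step and bound the others by 1. Successive conditioning with Eq. (18) bounds the $L^{12}$ norm of the product by the product of the corresponding $\eta(s_l)$. No independence between neurons is used here.

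Now take the $L^4$ norm of Eq. (19), using the inequalities of Minkowski and Hölder. The sums over neurons contribute at most $B^m$. The remaining sum and integrals factorize over the steps, and each step contributes at most

$$1+B\varepsilon\bar\eta+\sum_{n\ge2}(B\varepsilon)^n/n!=1+\varepsilon\,o(1).$$

We fix $A$ so large that the resulting exponential growth rates add up to at most $\nu/2$. From now on $A$ is absorbed into the constants, and

$$\|\Delta_i(L)\|_4\le Ce^{-\nu L/2}. \tag{21}$$

**Step 4: Exact agreement of the voltages**

After time $L$, let the first copy run freely and prescribe

$$v_i'(t)=v_i(t)-(L+1-t)_+\,\delta v_i(L),$$

with $u'$ given by Eq. (4). The second copy then solves Eq. (3) with an extra adapted current $h'$. This current is the difference of the two drifts, plus $\delta v(L)$ on $[L,L+1]$.

On $[L,L+1]$ we have $|\delta v_i|\le\Delta_i(L)$, and the gate inequality gives $|\delta u_{pi}|\le C\Delta_i(L)$. Afterwards $\delta v=0$, and $\delta u$ decays at rate at least $k_0$. Since $|\delta F|\le C|\delta v_i|+CV_i\sum_p|\delta u_{pi}|$, it follows that

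$$|h_i'(t)|\le Ce^{-k_0(t-L)}\Big[V_i(t)\Delta_i(L)+\sum_j|W_{ij}|\Delta_j(L)\Big].$$

Using $\|V_i(t)\|_4\le C$ together with Eqs. (6) and (21), we obtain

$$E\int_L^\infty h'^TQ^{-1}h'\,dt\le CNe^{-\nu L}. \tag{22}$$

Choose $L=\lceil\nu^{-1}\ln(2+N/\gamma)\rceil$, and let $J=[L+1,L+1+L_1]$ for any $L_1>0$. The voltages of the two controlled copies have a common law $P^*$ on $J$. Let $P_x$ and $P_{x'}$ be the voltage laws on $J$ without any control. Relative entropy does not increase under a measurable map, so Eqs. (13), (14) and (22) give

$$H(P^*|P_x)+H(P^*|P_{x'})\le C\Psi .$$

By Jensen's inequality, $\int\sqrt{dP_x\,dP_{x'}}\ge e^{-C\Psi/2}$. The Cauchy-Schwarz inequality then yields

$$\int\min(dP_x,dP_{x'})\ge\tfrac12e^{-C\Psi}=:\omega. \tag{23}$$

Hence the two *uncontrolled* ensembles can be coupled so that all their voltages agree throughout $J$ with probability at least $\omega$. The number $\omega$ does not depend on $M_1$ or $L_1$.

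**Step 5: Repetition**

By Eq. (15) with $\psi=0$, we have $E|v_i|\le C$ at the end of $J$. Choose $M_1=\max(M,2,CN/\omega)$ so that each copy lies outside the box $\{\max_i|v_i|\le M_1\}$ at that time with probability at most $\omega/32$.

When the coupling succeeds, the final voltages are equal and the final gates differ by at most $e^{-k_0L_1}$. From two such states in the box, the current $F(v_i,u_i)-F(v_i,u_i')$ keeps the voltages equal forever. Here $\|V_i(t)\|_2\le CM_1$. By Eq. (13) and Pinsker's inequality, the two future voltage laws are at distance at most $C\sqrt N M_1e^{-k_0L_1}$.

Choose $L_1$ to make this distance at most $\omega/16$. One trial then has a length $S=L_0+L+1+L_1\le C\Psi$.

Return to the original time origin, and fix an event determined by the voltages after time $nS$. For $k\le n$, consider its probability as a function of the state at time $kS$. Let $o_k$ be the oscillation of this function over the box. All our estimates are uniform in the starting time, so the coupling and the Markov property give

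$$o_k\le(1-\omega)\,o_{k+1}+\omega/8 .$$

For $n=\lceil1/\omega\rceil$, we get $o_0\le e^{-1}+1/8<1/2$. Therefore $T\le S\lceil1/\omega\rceil\le e^{C\Psi}$. ∎

## III. MEMORY TIME FOR HH NEURON ENSEMBLES

With unit capacitance, the HH model has

$$F=-g_{\rm Na}m^3h(v-v_{\rm Na})-g_{\rm K}n^4(v-v_{\rm K})-g_{\rm L}(v-v_{\rm L}),$$

so that $g(u)\ge g_{\rm L}>0$. We take the gates to be $(u_2,u_3,u_4)=(m,1-h,n)$. Their rates [3,4] are

$$a_2=\frac{0.1(v+40)}{1-e^{-(v+40)/10}},\qquad a_3=\frac1{1+e^{-(v+35)/10}},\qquad a_4=\frac{0.01(v+55)}{1-e^{-(v+55)/10}},$$

$$b_2=4e^{-(v+65)/18},\qquad b_3=0.07e^{-(v+65)/20},\qquad b_4=0.125e^{-(v+65)/80}.$$

All six logarithmic derivatives are bounded by $1/10$ in absolute value. The $a_p$ grow at most linearly, and each $a_p+b_p$ is bounded away from zero. The model is thus of type H.

**Theorem 2.** *Let the neurons be of type H, and let $Q$ satisfy Eq. (6). Then Theorem 1(b) holds unchanged. For every $w$, $M$ and $\kappa\ge1$,*

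$$T_{\max}(Q)\le\exp\big[C\,\Gamma_\kappa\ln(2+N/\Gamma_\kappa)\big], \tag{24}$$

*where $C$ may also depend on $\kappa$. In particular, for homogeneous noise, $w\ge w_0$ and $M\ge M_0$,*

$$\frac14\exp\Big(\frac N{10\lambda}\Big)-1\ \le\ T_{\max}(Q)\ \le\ \exp\Big(\frac{CN\ln(2+\lambda)}{\lambda}\Big). \tag{25}$$

*Proof.* The lower bound was proved in Sec. II C. For the upper bound, we follow Sec. II D with $X$ optimal for $\Gamma_\kappa$, allowing constants and $o(1)$ terms to depend on $\kappa$. The unbounded rates require a different choice of $\Delta_i$.

Let $\ell>0$ be a Lipschitz constant for all $\ln a_p$ and $\ln b_p$. The gates are positive after the waiting period. For one gate, $y=\sqrt u$ satisfies

$$2\dot y=a(v)(1/y-y)-b(v)y .$$

Suppose that $y-y'\ge4\ell|\delta v|$. Then $\ell|\delta v|\le1/4$, and so

$$|a(v)-a(v')|\le2\ell|\delta v|\,a(v)\le\tfrac12(y-y')\,a(v).$$

The same holds for $b$. Changing first $y$ and then $v$, and using $1/(yy')\ge1/y'$, we get

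$$\dot y-\dot y'\le\Big(-\frac12+\frac14\Big)(y-y')\Big[\frac{a(v)}{y'}+b(v)\Big]\le-\frac{k_0}4(y-y'). \tag{26}$$

The same conclusion holds with the copies exchanged.

Now define

$$\Delta_i=\max\Big\{|\delta v_i|,\ \max_p\frac{\big|\sqrt{u_{pi}}-\sqrt{u'_{pi}}\big|}{4\ell}\Big\},\qquad V_i=1+|v_i|,$$

$$r_i=CV_i\sum_p\Big(\sqrt{u_{pi}}+\sqrt{u_{pi}'}\Big). \tag{27}$$

If a gate attains the maximum in $\Delta_i$, we use Eq. (26). If the voltage attains it, we use Eq. (16) and

$$\delta F=-g(u')\delta v-[g(u)-g(u')]v+f(u)-f(u'),\qquad|\delta u_{pi}|\le4\ell\Big(\sqrt{u_{pi}}+\sqrt{u_{pi}'}\Big)\Delta_i .$$

Together these give Eq. (17) with $\nu=\min(g_0,k_0/4)$.

Equation (20) for this $r_i$ is proved in Appendix A. The reason it holds is that frequent hyperpolarizing steps keep all the $u_{pi}$ near zero. Step 2 used only the linear growth of $F$, and we still have $\|\Delta_i(0)\|_{12}\le C$. Step 3 therefore gives Eq. (21).

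In Step 4, Eq. (26) keeps $|\sqrt{u_{pi}}-\sqrt{u_{pi}'}|$ at most $4\ell\Delta_i(L)$, which is the required gate inequality. The moment bounds on $V_i$ in Steps 4 and 5 follow from Eq. (15) and $X_{ii}\le\kappa$. In Step 5 the initial contribution $M_1$ is retained in that equation. This proves Eq. (24), and Eq. (11) gives Eq. (25). ∎

## IV. RESULTS FOR TYPICAL NOISES

### A. Sharpness of the logarithm

The logarithm in Eq. (7) cannot be removed in general.

**Theorem 3.** *Consider leaky neurons, $F=-v$, and let $w$ and $M$ exceed constants depending only on $G$ and $\beta_0$. For every $Q$ satisfying Eq. (6),*

$$1+T_{\max}(Q)\ge\frac1{16}\exp\Big(\frac{cN\ln(2+\lambda)}\lambda\Big). \tag{28}$$

*Consequently, for all sufficiently large $N$ and uniformly over homogeneous noises,*

$$\ln T_{\max}(Q)\asymp\frac{N\ln(2+\lambda)}{\lambda}. \tag{29}$$

Here $\asymp$ means that the ratio lies between two positive constants. The proof is given in Appendix B. The wiring divides the ensemble into two competing groups and stores a bit in the sign of their difference. Saturating the synapses makes this difference shrink, but the saturation must last for a time of order $\ln\lambda$ before the sign is at risk.

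### B. Dependence on the correlations

In the following examples the neurons are of type S or H, Eq. (6) holds, and $w$ and $M$ are large enough for the lower bounds.

**Common-noise dependence**

For $Q_{ij}=\beta_I^2\delta_{ij}+\beta_C^2$, Eq. (11) gives

$$\frac1\Gamma=\beta_C^2+\frac{\beta_I^2}N .$$

This is exactly the variance (1) of DMA. It therefore governs rare events under every admissible wiring, as well as small fluctuations under the uniform one. For fixed $\beta_C>0$, the memory time is at most polynomial in $N$.

**Sign dependence**

Place $N\ge3$ neurons on a ring, with

$$Q_{ij}=\beta_I^2\delta_{ij}+\beta_C^2\cos[2\pi(i-j)/N].$$

The shared noise cancels exactly in the population average. The linear Fisher information for a uniform signal is $N/\beta_I^2$, just as for independent noises. Nevertheless $\lambda=\beta_I^2+N\beta_C^2/2$, so $\Gamma\le2/\beta_C^2$. Every admissible wiring again forgets in polynomial time.

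**Correlation-range dependence**

Let $Q$ be translation invariant on a periodic $d$-dimensional cubic lattice, with $Q_{ij}\asymp(1+|i-j|)^{-\alpha}$. Then $\lambda$ is the row sum of $Q$.

For $\alpha>d$, $\lambda$ is bounded and $\ln T_{\max}\asymp N$ for large $N$. For $0<\alpha<d$, we have $\lambda\asymp N^{1-\alpha/d}$, and for large $N$

$$cN^{\alpha/d}\le\ln T_{\max}\le CN^{\alpha/d}\ln N.$$

The constants here also depend on the correlation profile. The longest memory time is thus a stretched exponential. For leaky neurons the right-hand side gives the exact order.

## V. CONCLUSION AND DISCUSSION

Under Eqs. (5) and (6), with $w$ and $M$ large enough for the lower bounds, we have shown the following.

(i) For saturating neurons and every covariance, $\ln T_{\max}$ is determined by $\Gamma(Q)$ up to constants and the factor $\ln(2+N/\Gamma)$.

(ii) For unmodified HH neurons the same holds whenever $\Gamma_\kappa\asymp\Gamma$ for a fixed $\kappa$. This includes every homogeneous noise.

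(iii) For leaky neurons with homogeneous noise, the exact order for large $N$ is $N\ln(2+\lambda)/\lambda$.

For homogeneous noise, these bounds depend on the strongest noise mode and not on its direction. This differs from linear coding, where a mode orthogonal to the signal is harmless [5,6]. A rare large excursion of a widely spread mode saturates the synapses, and a saturated ensemble cannot refresh its memory.

The results have the following limitations.

(1) For unmodified HH neurons with strongly inhomogeneous noise, we have not shown that $\Gamma_\kappa$ can be replaced by $\Gamma$ in the upper bound.

(2) We have not determined whether the logarithm is needed for HH neurons, or its exact form for inhomogeneous noise.

(3) The constants are large, and the erasing fluctuation uses Gaussian tails beyond physiological voltages. The theorems describe the dependence on $N$ and $Q$ and do not give numerical lifetimes.

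(4) Bounded total weight is used throughout the upper bound. Strongly balanced networks, whose total weight grows with $N$, are not covered.

## APPENDIX A: THE GROWTH RATE OF TYPE H NEURONS

We prove Eq. (20) for the $r_i$ of Eq. (27), assuming $1\le X_{ii}\le\kappa$. Constants here do not depend on $A$.

Divide each unit interval in $[0,L]$ into *windows* of length $A^{-4}$, each containing $A^4$ steps. Call $[n,n+1]$ *good* for neuron $i$ if the following hold:

- $O_{in}\le A$;
- in each window, the average of $|\zeta_{ki}|$ is at most $2\sqrt\kappa$;
- each window contains a step with $\zeta_{ki}\le-R_1$.

For $n<0$, only the first condition is imposed. The constant $R_1$ is fixed below. Define

$$Z_{in}=A^{1/4}\Big(A+O_{in}+\int_n^{n+1}|\psi_i|\,ds\Big)\mathbf 1\{\text{not good}\},$$

$$U_i(t)=\sum_{-L_0\le n\le t}e^{-g_0(t-n)}Z_{in},\qquad \chi_i(t)=(|\psi_i(t)|-A^{5/4})_+ .$$

By Eq. (15), both copies satisfy

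$$|v_i-\psi_i|\le C_1(A+A^{-1/4}U_i)\qquad(0\le t<L), \tag{A1}$$

where $C_1$ does not depend on $R_1$. We set $R_1=4C_1+2$.

**Pathwise bound**

We claim that, for large $A$,

$$r_i(t)\le C\big[A^{-1/4}+A^{5/4}\mathbf 1\{t<1\}+U_i(t)+\chi_i(t)\big]. \tag{A2}$$

If $t<1$ or $U_i(t)\ge e^{-2g_0}A^{5/4}$, this follows from $r_i\le C(1+|v_i|)$ and Eq. (A1).

Otherwise, the unit interval containing $t$ and the preceding one are both good. Also $U_i(s)\le e^{g_0}U_i(t)\le A^{5/4}$ on $[t-1,t]$, so $|v_i-\psi_i|\le2C_1A$ there.

The interval $J_t=[t-2A^{-4},t]$ contains a complete window, and hence a step with $\zeta_{ki}\le-R_1$. On the middle half of that step, $v_i\le2C_1A-R_1A/2=-A$. Thus

$$\int_{J_t}b_p(v_i)\,ds\ge\tfrac12\varepsilon\,ce^{cA}\ge A.$$

The interval $J_t$ is covered by three windows in good intervals. The linear bound on $a_p$ therefore gives $\int_{J_t}a_p(v_i)\,ds\le CA^{-3}$.

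Since $\dot u_p\le a_p-b_pu_p$, both copies have $u_{pi}(t)\le e^{-A}+CA^{-3}$. Hence $r_i(t)\le C(A^{5/4}+\chi_i)A^{-3/2}$, which proves Eq. (A2).

**Exponential moments**

Fix any $\vartheta>0$. The first condition for goodness fails with probability at most $Ce^{-cA^2}$. By independence of the steps, the other two fail with probability at most $CA^4e^{-cA^4}$. Gaussian moment bounds also give

$$E\exp\Big[2\vartheta A^{1/4}\Big(A+O_{in}+\int_n^{n+1}|\psi_i|\,ds\Big)\Big]\le e^{C_\vartheta A^{5/4}} .$$

The Cauchy-Schwarz inequality now yields $Ee^{\vartheta Z_{in}}=1+o(1)$.

For a deterministic path $j(\cdot)$, we may write

$$\int_0^LU_{j(s)}(s)\,ds=\sum_{i,n}c_{in}Z_{in},\qquad c_{in}\ge0,\quad\sum_ic_{in}\le g_0^{-1},\quad\sum_{i,n}c_{in}\le CL.$$

The vectors $(Z_{in})_i$ are independent for different $n$. Applying Hölder's inequality within each $n$, we get

$$E\exp\Big[\vartheta\int_0^LU_{j(s)}(s)\,ds\Big]\le\prod_{i,n}\big(Ee^{\vartheta Z_{in}/g_0}\big)^{g_0c_{in}}\le e^{o(1)L}. \tag{A3}$$

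On step $k$ we have $\chi_i\le(A|\zeta_{ki}|-A^{5/4})_+$, and

$$Ee^{\vartheta\varepsilon(A|\zeta_{ki}|-A^{5/4})_+}\le1+\vartheta\varepsilon\,E\big[A|\zeta_{ki}|e^{\vartheta\varepsilon A|\zeta_{ki}|};\ |\zeta_{ki}|>A^{1/4}\big]=1+\varepsilon\,o(1).$$

Hölder's inequality within each step and independence between steps give Eq. (A3) with $\chi$ in place of $U$. Combining these two bounds with Eq. (A2) by the Cauchy-Schwarz inequality proves Eq. (20). ∎

## APPENDIX B: PROOF OF THEOREM 3

For $\lambda$ below any fixed constant, Eq. (28) follows from Eqs. (8) and (10). We may therefore assume that $\lambda$ exceeds a large constant depending on $w$ and $\beta_0$. Put

$$b_*=\lambda^{-1/4},\qquad\Xi=\frac{\beta_0^2N\ln\lambda}{32\lambda},$$

and fix a time $t\ge0$ with $t+1<e^{\Xi}/16$. If no such time exists, there is nothing to prove.

Choose independent uniform signs $s_i$, independent of the noise. Set $W_{ij}=ws_is_j/N$ and $I_i=0$, and take the two initial states $v(0)=\pm s$. Then $v_i=s_iy+z_i$, where

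$$dz=-z\,dt+d\xi,\quad z(0)=0,\qquad\dot y=-y+\frac wN\sum_js_jG(z_j+s_jy),\quad y(0)=\pm1 .$$

The process $z$ is independent of the signs. Define

$$q=|z|^2/N,\qquad b=\frac1N\sum_js_jG(z_j).$$

Each quotient $s_j[G(z_j+s_jy)-G(z_j)]/y$ is nonnegative. If $q\le2\beta_0^2$, at least half of the $z_j$ lie in $[-2\beta_0,2\beta_0]$. For $0<|y|\le1$, the average of the quotients is then at least

$$c_0=\tfrac12\min_{|v|\le2\beta_0+1}G'(v)>0.$$

Take $w\ge4/c_0$. Since $|b|\le1$, whenever $wb_*\le|y|\le1$ we have

$$\frac{d}{dt}\ln|y|\ge-1+4\cdot\mathbf 1\{q\le2\beta_0^2\}-\frac{w|b|}{|y|}\ge-\frac2{\beta_0^2}(q-\beta_0^2)-\frac{\mathbf 1\{|b|>b_*\}}{b_*}. \tag{B1}$$

We now exclude three events.

**Imbalance of the two groups**

At each time, Hoeffding's inequality in the signs gives $P(|b|>b_*)\le2e^{-Nb_*^2/2}$. The total time in $[0,t]$ during which $|b|>b_*$ therefore exceeds $b_*$ with probability at most

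$$2t\lambda^{1/4}e^{-N/(2\sqrt\lambda)}\le te^{-\Xi}.$$

The last inequality holds for large $\lambda$ because $N/\lambda\ge\beta_0^{-2}$.

**Prolonged saturation**

The process $q$ has drift at most $-2q+\beta_0^2$ and quadratic variation rate at most $4\lambda q/N$. With $\vartheta=N/(2\lambda)$, Itô's formula shows that

$$\exp\Big\{\vartheta\Big[q(t')+\int_n^{t'}(q-\beta_0^2)\,ds\Big]\Big\},\qquad t'\ge n,$$

is a supermartingale. The covariance of $z(n)$ is at most $Q/2$, so

$$Ee^{\vartheta q(n)}\le e^{\operatorname{tr}Q/(2\lambda)}\le e^{\vartheta\beta_0^2}.$$

Suppose that the first event does not occur, but that $|y|$ first reaches $wb_*$ at a time $t'\le t$. Integrate Eq. (B1) from the last earlier time at which $|y|=1$, and let $n$ be the integer part of that time. Since $q\ge0$, we get

$$\int_n^{t'}(q-\beta_0^2)\,ds\ge\frac{\beta_0^2}2\Big[\ln\frac1{wb_*}-3\Big].$$

By the maximal inequality for supermartingales, the probability that this occurs for some integer $n\in[0,t]$ and some $t'\ge n$ is at most

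$$(t+1)\exp\Big\{-\frac{\vartheta\beta_0^2}2\Big[\ln\frac1{wb_*}-5\Big]\Big\}\le(t+1)e^{-\Xi}.$$

Here we used that the last bracket is at least $\frac18\ln\lambda$ for large $\lambda$.

**Error of the readout**

We have $s\cdot v/N=y+s\cdot z/N$. Averaging over the signs and the noise, Chebyshev's inequality gives

$$P\big(|s\cdot z(t)|/N\ge wb_*\big)\le\frac{\beta_0^2\sqrt\lambda}{2Nw^2}\le\frac{\beta_0^4}{2w^2\sqrt\lambda}\le\frac18 .$$

The three probabilities add up to less than $1/4$. Hence there is a deterministic sign vector $s$ for which, from either initial state, the sign of $s\cdot v(t)$ equals $y(0)$ with probability above $3/4$. The two voltage laws are then at distance greater than $1/2$, so this wiring has $T\ge t$.

This proves Eq. (28). Its exponent is at least $c\ln N$, because $\lambda\le N\beta_0^2$, so the prefactor is negligible for large $N$. Equation (29) follows from Eqs. (7) and (11). ∎
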